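# From Pairwise to Simultaneous Mode Connectivity in LoRA: Worst-Case Convex Losses and Constant-Factor Widening

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mode connectivity is usually tested one pair of models at a time, while merging needs one alignment for a whole collection. For LoRA, we prove that the two notions agree up to universal constants in the barrier and the adapter width, when barriers are measured in the worst case over convex Lipschitz losses of the update. If every pair of width-$R$ adapters can be aligned with midpoint barrier $\delta$, then all the adapters can be refactored at width $25R$, with unchanged updates, so that their entire convex hull has barrier $420\delta$. This holds for any number of adapters, any dimension, and any unitarily invariant norm. For Schatten norms, an algorithm using polynomially many real operations either finds such a refactorization or certifies that barrier $\delta$ is impossible at width $R$. The theorem fails without widening, and it fails for a single fixed loss. For centered updates, uniformly random merging weights and Frobenius error, we also show that $2R$ is the sharp width at which factor averaging comes within a constant factor of the best rank-$R$ merge.

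## 1 Introduction

Low-rank adaptation (LoRA) stores a weight update as a product $BA$ (Hu et al., 2021). Averaging the factors of several adapters creates cross terms $B_iA_j$, so the result depends on how each update was factored. Anonymous (2027) determines the symmetries of query/value LoRA in attention and observes that pairwise Procrustes alignment removes most of the interpolation barrier. That paper ends by asking when linear mode connectivity (LMC) exists up to symmetry, and how its absence can be told apart from the failure of an alignment method. We answer both questions for collections of LoRA adapters, up to constant factors, for the worst-case barrier over convex Lipschitz losses.

**Weak and Strong Connectivity.** Entezari et al. (2021) proposed that trained networks occupy one basin once symmetries are removed. Sharma et al. (2024) separated two readings of this proposal. *Weak* connectivity allows a different alignment for every pair. *Strong* connectivity uses one representative per model for all pairs. They noted that earlier evidence supported only the weak form, and conjectured that the strong form is possible at sufficient width. Their setting is permutation symmetry, and we study the corresponding question for the noncompact symmetry group of LoRA.

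**Alignment Methods.** Existing methods match factors to a reference by orthogonal or invertible maps (Anonymous, 2027; Zheng et al., 2026), average on a quotient manifold (da Silva et al., 2026), or project onto common subspaces (Stoica et al., 2025; He et al., 2026). Sharing one factor makes averaging exact (Sun et al., 2024; Li et al., 2026). We know of no earlier method whose barrier is bounded in terms of the best possible alignment.

**Spaces of Matrices.** Exact linear spaces of low-rank matrices are controlled by shared row and column subspaces (Flanders, 1962; Fortin & Reutenauer, 2004). Operator scaling detects such subspaces (Gurvits, 2004; Garg et al., 2020). Forster (2002) and Hardt & Moitra (2013) developed a related alternative for vectors: either many lie in one subspace, or all can be rescaled into isotropic position. We borrow this scaling idea and make it work with approximation errors, general unitarily invariant norms, and pairwise hypotheses.

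**Contribution.** Section 2 defines the worst-case barriers used in the first two results.

- Section 3 proves that weak connectivity implies strong connectivity after constant-factor widening, with a constant-factor loss in the barrier. More generally, width $25\alpha R$ suffices, where $\alpha$ is the largest number of mutually disconnected adapters. The order $\alpha R$ is optimal.
- Section 4 gives a matching algorithm for Schatten norms. It returns an alignment or a certificate against every width-$R$ factorization.
- Section 5 compares factor averaging with the best possible merging rule, for uniform weights and Frobenius error. For centered updates, the width threshold is exactly twice the target rank.

## 2 Preliminaries

**Adapters and symmetries.** An adapter of *width* $R$ is a pair $B\in\mathbb R^{d\times R}$, $A\in\mathbb R^{R\times d}$, with update $W=BA$. The group $\mathrm{GL}(R)$ acts by $(B,A)\mapsto(BG^{-1},GA)$. A *refactorization* of $W_1,\dots,W_N$ is a list of adapters of one common width with $B_iA_i=W_i$. It preserves the function of every fine-tuned model, whatever the architecture. Models with several adapted matrices are treated one matrix at a time.

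Fix a unitarily invariant norm $\|\cdot\|$, such as the operator, Frobenius or nuclear norm. It satisfies $\|SXT\|\le\|S\|_{\rm op}\|X\|\|T\|_{\rm op}$. The results also apply to weighted norms $\|CXD\|$ with $C,D$ invertible, by replacing $(B,A)$ with $(CB,AD)$. For example, $D$ may be the square root of a nonsingular activation covariance.

**Simultaneous barrier.** For $\lambda$ in the probability simplex, put

$$M(\lambda)=\Big(\sum_i\lambda_iB_i\Big)\Big(\sum_i\lambda_iA_i\Big),\qquad W(\lambda)=\sum_i\lambda_iW_i.$$

The *barrier* of the list is

$$\sup_{\ell}\max_\lambda\Big[\ell(M(\lambda))-\sum_i\lambda_i\ell(W_i)\Big]=\max_\lambda\|M(\lambda)-W(\lambda)\|, \tag{1}$$

where $\ell$ ranges over convex 1-Lipschitz losses. Jensen's inequality gives "$\le$", and linear losses give equality. For a nonconvex 1-Lipschitz loss, the same quantity bounds the difference in loss between averaging factors and averaging updates.

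**Pairwise connectivity.** Write $M_{ij}(G)=\frac14(B_i+B_jG^{-1})(A_i+GA_j)$. Adapters $i,j$ are *$\delta$-connected* if

$$\inf_{G\in\mathrm{GL}(R)}\operatorname{dist}\big(M_{ij}(G),[W_i,W_j]\big)\le\delta. \tag{2}$$

This relation is symmetric and reflexive. It holds exactly when $\inf_G\ell(M_{ij}(G))\le\min\ell+\delta$ for every convex 1-Lipschitz loss minimized by both adapters. Indeed, distance to the segment is such a loss, and it dominates every other $\ell-\min\ell$. Only the midpoint is tested, and the alignment may depend on both the pair and the loss.

**Shared subspaces.** For subspaces $U,V\subseteq\mathbb R^d$, define the *residual*

$$\operatorname{res}_{U,V}(X)=(I-P_U)X(I-P_V),$$

where $P_U,P_V$ are orthogonal projections. The *size* of $(U,V)$ is $\dim U+\dim V$. All proofs are in Appendix A.

## 3 Simultaneous connectivity

**Characterization.** The first theorem applies to every finite collection of adapters.

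**Theorem 3.1 (From pairs to a common basin).** *Fix a unitarily invariant norm, $\delta\ge0$, and $N$ adapters of width $R$.*

*(a) Let $\alpha$ be the largest number of these adapters of which no two are $\delta$-connected. Then the updates have a refactorization of width at most $25\alpha R$ and barrier at most $420\delta$.*

*(b) Suppose that at most $\eta N^2$ ordered pairs are not $\delta$-connected. After removing at most $3\sqrt\eta N$ adapters, the remaining updates have a refactorization of width at most $25R$ and barrier at most $420\delta$.*

Conversely, barrier $\delta$ makes every pair $\delta$-connected. Together with Lemma A.1, this shows that three properties are equivalent up to universal factors in width and error:

1. Some factorization of the updates is pairwise connected.
2. Some factorization has a small barrier on the whole simplex.
3. All updates have small residuals for one pair $(U,V)$ of size comparable to the width.

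Thus connectivity in this sense has a single source. Up to a small error, each adapter is the sum of a part with a shared $B$ and a part with a shared $A$.

The difficulty is that connectivity gives only one-sided information. It forces $W_j$ to have a small residual for the column and row spaces of adapter $i$, or the reverse (Lemma A.2). Choosing reference adapters greedily from the resulting tournament gives width $O(R\log N)$ when $\alpha=1$. Theorem 3.1 removes the dependence on $N$.

**Exact connectivity.** Let $\operatorname{nc}$ be the least size of a pair $(U,V)$ for which all $W_i$ have zero residual. This is the *noncommutative rank* of their span (Fortin & Reutenauer, 2004).

**Proposition 3.2.** *The least width of a refactorization with barrier zero lies between $\operatorname{nc}/2$ and $\operatorname{nc}$. It equals $\operatorname{nc}$ if $0$ is in the affine hull of the updates.*

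**Limits of the characterization.** The restrictions in Theorem 3.1 are needed.

**Proposition 3.3.**

*(a) For every $p\ge1$ there are pairwise $0$-connected adapters of width $R=\binom{2p}{p}$ for which barrier zero requires width $(2-\frac1{p+1})R$.*

*(b) For all $n,R\ge1$ and $\beta>0$ there are $n$ adapters of width $R$ such that any $n'$ of them require width at least $n'R/2$ to reach barrier $\beta$.*

*(c) For every $N$ there are a convex quadratic loss and $N$ minimizers of width one with the following properties. Each pair can be aligned so that the loss is minimal along the whole interpolation. Every refactorization in which all pairwise midpoints have minimal loss has width at least $\sqrt{N/5}$.*

By (a), the constant $25$ cannot be lowered below $2$. By (b), linear dependence on $\alpha$ is necessary. Every adapter is $0$-connected to $(B,A)=(0,0)$, so adding $N-n$ zero adapters in (b) shows that the order $\sqrt\eta N$ is necessary too. By (c), no constant widening turns exact weak connectivity into exact strong connectivity for a single fixed loss.

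## 4 Matching algorithm

**Alignment or certificate.** Theorem 3.1 follows from an alternative that depends only on the updates.

**Theorem 4.1.** *Fix a unitarily invariant norm, updates $W_1,\dots,W_N$ of rank at most $R$, an integer $m\ge1$, and reals $\delta>0$, $s\ge1$. At least one of the following exists.*

*(i) A pair $(U,V)$ of size at most $24mR$ such that $\|\operatorname{res}_{U,V}(W_i)\|\le420\delta$ for all but fewer than $s$ indices. The updates satisfying this bound have a refactorization of width at most $25mR$ and barrier at most $420\delta$.*

*(ii) A probability vector $\nu$ with $\nu_i\le1/s$ such that, for every width-$R$ refactorization, independent indices $i,j\sim\nu$ are $\delta$-connected with probability at most $6/(7m)$.*

*For a Schatten $p$-norm, $1\le p\le\infty$, one of them can be found with $\operatorname{poly}(d,N,m,R)\cdot\log(2+\max_i\|W_i\|/\delta)$ real operations, counting elementary functions and singular value decompositions as primitives.*

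Take $m=s=1$. If any width-$R$ refactorization has barrier at most $\delta$, the algorithm must return (i). If it returns (ii), every width-$R$ refactorization contains a pair that no element of $\mathrm{GL}(R)$ connects. This covers factorizations outside the orbits of the trained factors, which exist at rank-deficient updates (Anonymous, 2027, Proposition A.2).

**Scaling objective.** Replace the norm by a unitarily invariant norm $\|\cdot\|_\circ$ that is differentiable away from zero and satisfies $\|X\|\le\|X\|_\circ\le1.1\|X\|$. Appendix A.2 constructs one. If $Z$ is its gradient at $X\ne0$, put

$$\rho(X)=XZ^\top/\|X\|_\circ,\qquad \rho'(X)=Z^\top X/\|X\|_\circ.$$

Both are positive semidefinite with trace one.

Set $K=9mR$ and $\tau=40\delta$. Let $\phi(y)=0$ for $y\le0$, and let $\phi'(y)=\min(1,2y)$ for $y\ge0$. For invertible $S,T$, define

$$\widehat W_i=SW_iT^\top,\qquad y_i=\log\big(\|\widehat W_i\|_\circ^2/\tau^2\big),\qquad w_i=\phi'(y_i).$$

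Zero updates have $w_i=0$ and are omitted from the sums below. The objective is

$$\Phi(S,T)=\frac Ks\sum_i\phi(y_i)+\Omega(S)+\Omega(T),\qquad \Omega(S)=\|S\|_F^2-\log\det SS^\top. \tag{3}$$

Call $(S,T)$ *balanced* if both

$$H_S=\frac Ks\sum_iw_i\rho(\widehat W_i)+SS^\top-I,\qquad H_T=\frac Ks\sum_iw_i\rho'(\widehat W_i)+TT^\top-I \tag{4}$$

have operator norm at most $1/8$.

**Procedure.** Start from $S=T=I$. While $H_S$ has a unit eigenvector $u$ with eigenvalue outside $[-\frac18,\frac18]$, replace $S$ by $(I+tuu^\top)^{1/2}S$. The step $t$ has the sign opposite to the eigenvalue, and its size is given in Appendix A.2. Treat $T$ in the same way, and stop when the pair is balanced.

If $\sum_iw_i<s$, return the spans $U,V$ of the right singular vectors of $S,T$ with singular value below $8^{-1/2}$. Otherwise return $\nu_i=w_i/\sum_jw_j$, with $(S,T)$ as a checkable witness.

## 5 Model merging

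**Formulation.** A general merging rule may recompute its factors for every $\lambda$. In the Frobenius norm, the best rank-$R$ approximation of $W(\lambda)$ is its truncated singular value decomposition. Let $\operatorname{tail}_R(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $R$. For $\lambda$ uniform on the simplex, the optimal error is

$$\mathrm{OPT}_R=\big(\mathbb E\operatorname{tail}_R(W(\lambda))^2\big)^{1/2}.$$

A *linear scheme* fixes factors $(B_i,A_i)$ once and then averages them. They need not satisfy $B_iA_i=W_i$. Its error is $(\mathbb E\|M(\lambda)-W(\lambda)\|_F^2)^{1/2}$. The updates are *centered* if $\sum_iW_i=0$, as happens when their mean is moved into the backbone.

**Theorem 5.1 (Width threshold for factor averaging).** *There is a universal constant $C$ such that the following hold for every $R\ge1$.*

*(a) For $0<\varepsilon\le1$, every centered collection has a linear scheme of width at most $(2+\varepsilon)R$ and error at most $e^{C/\varepsilon}\mathrm{OPT}_R$. Without centering, width $(3+\varepsilon)R$ suffices. If the updates have rank at most $r$, an additional width $r$ makes the scheme a refactorization, at the cost of a factor $4$ in error.*

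*(b) For every $C'>0$ there is a centered collection on which every linear scheme of width less than $2R$ has error greater than $C'\,\mathrm{OPT}_R$.*

The bounds do not depend on the dimension, the number of adapters, or their condition numbers.

## 6 Conclusion

For worst-case convex Lipschitz losses, pairwise and simultaneous connectivity of LoRA adapters agree up to constant factors in width and barrier. Both come from shared input and output subspaces. For Schatten norms, these subspaces can be found efficiently, or connectivity at the original width can be refuted. The results do not assert that training produces connected adapters, and a collection that fails the worst-case test may still be connected for a particular task loss. The best widening constant in Theorem 3.1 lies between $2$ and $25$.

## A Appendix

### A.1 Shared subspaces

**Lemma A.1.** *(a) Suppose $(U,V)$ has size $k$, and every $W_i$ has rank at most $R$ and residual of norm at most $\beta$. Then there is a refactorization of width $k+R$ and barrier at most $\beta$. If $\beta=0$, width $k$ suffices.*

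*(b) A refactorization of width $k$ and barrier $\beta$ gives a pair of size at most $2k$ for which all residuals have norm at most $4\beta$.*

*Proof.* (a) Identify $U,V$ with matrices of orthonormal basis vectors. The residual $E_i$ has rank at most $R$. Splitting its singular values evenly gives a width-$R$ factorization $E_i=b_ia_i$ with $\|b_ib_i^\top\|=\|a_i^\top a_i\|=\|E_i\|$. Set

$$B_i=\big[\,U\mid(I-P_U)W_iV\mid b_i\,\big],\qquad A_i=\begin{bmatrix}U^\top W_i\\V^\top\\a_i\end{bmatrix}. \tag{5}$$

Then $B_iA_i=W_i$. Each of the first two blocks has one factor independent of $i$. Hence, with $\bar b=\sum_i\lambda_ib_i$ and $\bar a=\sum_i\lambda_ia_i$,

$$W(\lambda)-M(\lambda)=\sum_i\lambda_i(b_i-\bar b)(a_i-\bar a)=XY.$$

Here $X$ has column blocks $\sqrt{\lambda_i}(b_i-\bar b)$, and $Y$ has row blocks $\sqrt{\lambda_i}(a_i-\bar a)$. Since $XX^\top\preceq\sum_i\lambda_ib_ib_i^\top$, we have $\|XX^\top\|\le\beta$, and likewise $\|Y^\top Y\|\le\beta$. The Cauchy–Schwarz inequality $\|XY\|^2\le\|XX^\top\|\|Y^\top Y\|$ for unitarily invariant norms (Bhatia, 1997) gives the bound. If $\beta=0$, omit the last block.

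(b) Take the column space of $B_1$ and the row space of $A_1$. At the midpoint of adapters $1$ and $j$, the residual of $W(\lambda)-M(\lambda)$ is $\frac14\operatorname{res}(W_j)$. □

**Lemma A.2 (Midpoint obstruction).** *Let $S,T$ be invertible, and let $\operatorname{res}_i$ be the residual for the column space of $SB_i$ and the row space of $A_iT^\top$. For every $G$ and every unitarily invariant norm,*

$$\|S\|_{\rm op}\|T\|_{\rm op}\operatorname{dist}\big(M_{ij}(G),[W_i,W_j]\big)\ge\tfrac14\min\big(\|\operatorname{res}_i\widehat W_j\|,\|\operatorname{res}_j\widehat W_i\|\big).$$

*Proof.* Put $X=S\big(M_{ij}(G)-(1-t)W_i-tW_j\big)T^\top$. Both residual maps annihilate both cross terms, so

$$\operatorname{res}_iX=(\tfrac14-t)\operatorname{res}_i\widehat W_j,\qquad \operatorname{res}_jX=(t-\tfrac34)\operatorname{res}_j\widehat W_i.$$

One of the two coefficients has absolute value at least $1/4$. Residual maps do not increase the norm. □

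### A.2 Matching algorithm

**The differentiable norm.** Write $\|X\|=g(\sigma(X))$, where $g$ is a norm invariant under signed permutations. Choose a finite subset $F$ of its dual unit ball, invariant under signed permutations, with $\max_{z\in F}\langle z,x\rangle\ge g(x)/1.04$ for all $x$. For a large even $p$, the norm

$$g_\circ(x)=1.04\Big(\sum_{z\in F}\langle z,x\rangle^p\Big)^{1/p}$$

lies between $g$ and $1.1g$ and is differentiable away from zero.

For a Schatten norm, use instead a multiple of a Schatten $p$-norm with $1<p\le O(\log 2d)$. This is possible because changing $1/p$ by at most $\log(1.1)/\log(2d)$ distorts the norm by at most a factor $1.1$.

By Lewis (1995), $\|\cdot\|_\circ=g_\circ\circ\sigma$ is differentiable at every $X\ne0$. If $X=\sum_{a=1}^d\sigma_au_av_a^\top$ is a singular value decomposition, its gradient is $Z=\sum_az_au_av_a^\top$ with $z=\nabla g_\circ(\sigma)$. Symmetry, convexity and homogeneity give

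$$z_a\ge0,\qquad(z_a-z_b)(\sigma_a-\sigma_b)\ge0,\qquad\sum_az_a\sigma_a=\|X\|_\circ. \tag{6}$$

In particular, $\rho(X)$ and $\rho'(X)$ are positive semidefinite with trace one.

**Lemma A.3.** *For $X\ne0$ and orthogonal projections $P,Q$,*

$$\|(I-P)X(I-Q)\|_\circ\ge\|X\|_\circ\Big(1-\tfrac32\operatorname{tr}P\rho(X)-\tfrac32\operatorname{tr}Q\rho'(X)\Big).$$

*Proof.* Normalize $\|X\|_\circ=1$. The gradient has dual norm one, so the left side is at least

$$\langle Z,(I-P)X(I-Q)\rangle=1-\operatorname{tr}P\rho-\operatorname{tr}Q\rho'+\sum_{a,b}z_a\sigma_bP_{ab}Q_{ab},$$

where $P_{ab}=u_a^\top Pu_b$ and $Q_{ab}=v_a^\top Qv_b$. By (6), $0\le z_a\sigma_b+z_b\sigma_a\le z_a\sigma_a+z_b\sigma_b$. After symmetrizing in $a,b$, the absolute value of the last sum is at most

$$\sum_az_a\sigma_a\sum_b\frac{P_{ab}^2+Q_{ab}^2}{2}=\frac{\operatorname{tr}P\rho+\operatorname{tr}Q\rho'}2.\qquad\square$$

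**Proof of Theorem 4.1.**

*A balanced pair exists.* We have $\Omega(S)=\sum_a(\sigma_a(S)^2-\log\sigma_a(S)^2)$. Thus $\Phi$ has compact sublevel sets and attains its minimum. Along $S\mapsto(I+tuu^\top)^{1/2}S$, with $u$ a unit vector, its derivative at $t=0$ is $u^\top H_Su$. The same holds for $T$. Hence $H_S=H_T=0$ at a minimizer.

Fix any balanced pair, and write $\rho_i=\rho(\widehat W_i)$ and $\rho_i'=\rho'(\widehat W_i)$. Equation (4) gives

$$\|S\|_{\rm op}\|T\|_{\rm op}\le\tfrac98,\qquad\frac Ks\sum_iw_i\rho_i\preceq\tfrac98I,\qquad\frac Ks\sum_iw_i\rho_i'\preceq\tfrac98I. \tag{7}$$

*Case $\sum_iw_i<s$.* The positive semidefinite matrix $\frac Ks\sum_iw_i\rho_i$ has trace less than $K$. By (4), its quadratic form exceeds $3/4$ on each unit eigenvector of $SS^\top$ with eigenvalue below $1/8$. Therefore the space $U$ returned by the procedure has dimension at most $4K/3=12mR$, and so does $V$.

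Both $(I-P_U)S^{-1}$ and $(I-P_V)T^{-1}$ have operator norm at most $\sqrt8$. Fewer than $s$ indices have $w_i=1$. Every other index has $y_i<1/2$, so

$$\|\operatorname{res}_{U,V}(W_i)\|\le8\|\widehat W_i\|_\circ\le8e^{1/4}\tau<420\delta.$$

Lemma A.1(a) gives (i).

*Case $\sum_iw_i\ge s$.* The vector $\nu=w/\sum_iw_i$ has entries at most $1/s$, and $\|\widehat W_i\|_\circ>\tau$ on its support. By (7), both $\sum_j\nu_j\rho_j$ and $\sum_j\nu_j\rho_j'$ are at most $I/(8mR)$.

Take any width-$R$ refactorization. Let $P_i,Q_i$ project onto the column space of $SB_i$ and the row space of $A_iT^\top$. Set

$$D_{ij}=\tfrac32\big(\operatorname{tr}P_i\rho_j+\operatorname{tr}Q_i\rho_j'\big)\ge0.$$

The projections have rank at most $R$. For independent $i,j\sim\nu$, it follows that $\mathbb E(D_{ij}+D_{ji})\le3/(4m)$. By Markov's inequality, $D_{ij}+D_{ji}\ge7/8$ has probability at most $6/(7m)$.

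Outside this event, Lemma A.3 shows that $\operatorname{res}_i\widehat W_j$ and $\operatorname{res}_j\widehat W_i$ both have $\circ$-norm greater than $\tau/8$. Apply Lemma A.2 to $\|\cdot\|_\circ$ and return to the original norm. For every $G$,

$$\operatorname{dist}\big(M_{ij}(G),[W_i,W_j]\big)\ge\frac1{1.1}\cdot\frac89\cdot\frac\tau{32}=\frac{100}{99}\delta.$$

This proves (ii).

*Running time.* Let $\|\cdot\|_\circ$ be a multiple of the Schatten $p$-norm, and put $q=\max(1,p/2)$. Then $\rho_i$ is proportional to $(\widehat W_i\widehat W_i^\top)^{p/2}$. Consider a step with $|t|\le1/(2q)$, and put $c_i=u^\top\rho_iu\in[0,1]$. We claim that the change in $y_i$ is at most $tc_i+qt^2$.

For $p\ge2$, use the inequality $\operatorname{tr}(DYD)^q\le\operatorname{tr}D^{2q}Y^q$ for positive semidefinite $D,Y$ and $q\ge1$ (Araki, 1990). It bounds the change by

$$q^{-1}\log\big(1+((1+t)^q-1)c_i\big)\le c_i(e^{qt}-1)/q\le tc_i+qt^2.$$

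For $p<2$, the step adds $t\widehat W_i^\top uu^\top\widehat W_i$ to $\widehat W_i^\top\widehat W_i$. Concavity of $Y\mapsto\operatorname{tr}Y^{p/2}$ on the row space of $\widehat W_i$ bounds the change by $\frac2p\log(1+\frac p2tc_i)\le tc_i$.

The function $\phi$ is nondecreasing and satisfies $\phi(y+x)\le\phi(y)+\phi'(y)x+x^2$. So $\phi(y_i)$ changes by at most $tw_ic_i+4qt^2$. The change in $\Omega(S)$ is

$$t\,u^\top SS^\top u-\log(1+t)\le t(u^\top SS^\top u-1)+t^2.$$

With $L=5qKN$, the change in $\Phi$ is therefore at most $t\,u^\top H_Su+Lt^2$. Choosing $|t|=1/(16L)$ lowers $\Phi$ by at least $1/(256L)$ at each step. Steps on $T$ are identical.

Since $I$ minimizes $\Omega$, we have $\Phi(I,I)-\min\Phi=O\big(KN\log(2+\max_i\|W_i\|/\delta)\big)$. This bounds the number of steps. □

### A.3 Simultaneous connectivity

**Proof of Theorem 3.1.** First let $\delta>0$.

For (a), apply Theorem 4.1 with $m=\alpha$ and $s=1$. In a graph with independence number $\alpha$, two independent samples from any distribution are equal or adjacent with probability at least $1/\alpha$ (Motzkin & Straus, 1965). This excludes (ii).

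For (b), take $m=1$ and $s=\max(1,3\sqrt\eta N)$. Under (ii), disconnected ordered pairs have total mass at least $1/7$, and each has mass at most $s^{-2}$. There would be at least $s^2/7>\eta N^2$ of them. So (i) holds, with at most $3\sqrt\eta N$ exceptions.

For $\delta=0$, run these arguments with the same $m,s$ along a sequence of positive tolerances tending to zero. Pass to a subsequence on which the exceptional set and the dimensions of $U,V$ are constant and the projections converge. The limiting residuals vanish, and Lemma A.1(a) applies. □

**Proof of Proposition 3.2.** Lemma A.1 gives the two bounds. Suppose a width-$k$ refactorization has barrier zero. The polynomial identity $M(\lambda)=W(\lambda)$ then holds on the whole hyperplane $\sum_i\lambda_i=1$.

Suppose $W(\lambda^*)=0$ at a point of this hyperplane. The averaged factors there satisfy $B_*A_*=0$, so $\operatorname{rank}B_*+\operatorname{rank}A_*\le k$. Differentiating toward vertex $i$ gives

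$$W_i=B_*(A_i-A_*)+(B_i-B_*)A_*.$$

All residuals vanish for the column space of $B_*$ and the row space of $A_*$. Hence $\operatorname{nc}\le k$. □

**Proof of Proposition 3.3.**

(a) We use the exterior multiplication maps that separate rank from noncommutative rank in Derksen & Makam (2018). For $0\ne x\in\mathbb R^{2p+1}$, let $W_x:\Lambda^p\to\Lambda^{p+1}$ send $\omega$ to $x\wedge\omega$. It is a square matrix of size $d=\binom{2p+1}p=(2-\frac1{p+1})R$ and rank $R$. Let $x$ range over the vertices of a regular simplex centered at zero.

Any two vertices are linearly independent, so some linear functional equals one on the segment joining them. Contraction with it is a map $\iota:\Lambda^{p+1}\to\Lambda^p$ of rank $R$, and $W_z\iota W_z=W_z$ for every $z$ on the segment. Factor $\iota=EF$ at width $R$. The factors $(W_zE,FW_z)$ are affine in $z$ and have product $W_z$. The width-$R$ factorizations of a rank-$R$ matrix form a single orbit, so the pair is $0$-connected.

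In the standard exterior bases, $\sum_aW_{e_a}W_{e_a}^\top=\sum_aW_{e_a}^\top W_{e_a}=(p+1)I$. If all residuals vanish for $(U,V)$, then

$$(p+1)d=\sum_a\|W_{e_a}\|_F^2\le\sum_a\big(\|P_UW_{e_a}\|_F^2+\|W_{e_a}P_V\|_F^2\big)=(p+1)(\dim U+\dim V).$$

So $\operatorname{nc}=d$, and Proposition 3.2 applies.

(b) Let $W_i=L\Pi_i$, where the $\Pi_i$ are mutually orthogonal projections of rank $R$. A sum of $n'$ of them has rank $n'R$, so no pair of smaller size annihilates all their residuals. By compactness, the largest residual is then at least $cL$, for some $c>0$ independent of the subset and the pair. Take $L>4\beta/c$ and use Lemma A.1(b).

(c) Choose reals $g_{ij}$, $i<j$, that are algebraically independent over $\mathbb Q$. Let $(B_i,A_i)=(e_i,e_i^\top)$ in dimension $N$, and put

$$\ell(X)=\sum_{i<j}(X_{ij}-g_{ij}^2X_{ji})^2.$$

Align $j$ to $i$ by $G=g_{ij}$. The only off-diagonal entries along the path are $X_{ij}=t(1-t)g_{ij}$ and $X_{ji}=t(1-t)/g_{ij}$. So the loss is zero throughout.

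Now take a width-$k$ refactorization with zero loss at all midpoints. Each $M(\lambda)$ is a linear combination of the endpoint and midpoint updates, so $\ell(M(\lambda))=0$. The polynomial $M(\lambda)_{ii}$ equals one at vertex $i$. We can therefore choose $\lambda$ so that $X=M(\lambda)$ has no zero diagonal entry.

Join $i<j$ when $X_{ij}\ne0$, or equivalently $X_{ji}\ne0$. For each edge, $g_{ij}^2$ belongs to the field generated by the $2kN$ entries of the averaged factors. By algebraic independence, there are at most $2kN$ edges. Turán's theorem gives an independent set of size at least $N/(4k+1)$. It indexes an invertible diagonal submatrix of $X$. Since $\operatorname{rank}X\le k$, we obtain $N\le k(4k+1)\le5k^2$. □

### A.4 Model merging

All unmarked norms in this subsection are Frobenius norms. Put $\psi_t(X)=\sum_a\min(\sigma_a(X)^2,t^2)$. This function does not increase under multiplication by contractions, and $\psi_t(X)\le kt^2+\operatorname{tail}_k(X)^2$.

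We need an auxiliary estimate in the spirit of the noncommutative Khintchine inequalities (Pisier & Ricard, 2014). It loses a constant factor in width, so we will apply it only to a small remainder.

**Lemma A.4.** *Let $X=\sum_i\zeta_iX_i$, where the $X_i$ are fixed matrices and the $\zeta_i$ are independent with mean zero, variance one and fourth moment at most $9$. For every $t>0$ there are $U,V$ with*

$$t^2(\dim U+\dim V)+\sum_i\|\operatorname{res}_{U,V}(X_i)\|^2\le72\,\mathbb E\psi_t(X).$$

*Proof.* Rescale to $t=1$. Put $\widehat X_i=SX_iT^\top$ and minimize $\sum_i\|\widehat X_i\|^2+\Omega(S)+\Omega(T)$. At a minimizer,

$$\sum_i\widehat X_i\widehat X_i^\top=I-SS^\top,\qquad\sum_i\widehat X_i^\top\widehat X_i=I-TT^\top.$$

Thus $S,T$ are contractions. With $\mu=\sum_i\|\widehat X_i\|^2$, each has at most $2\mu$ singular values below $2^{-1/2}$. The corresponding right singular spaces $U,V$ make the left side of the lemma at most $4\mu+4\mu$.

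Let $\widehat X=SXT^\top$. Expanding $\mathbb E\operatorname{tr}(\widehat X\widehat X^\top)^2$ gives three pairing sums and a diagonal correction. Two of the pairing sums are the traces of the squares of the displayed matrices, so each is at most $\mu$. The third is

$$\sum_{i,j}\operatorname{tr}(\widehat X_i\widehat X_j^\top)^2\le\sum_{i,j}\|\widehat X_i\widehat X_j^\top\|^2\le\mu.$$

The correction is at most $6\sum_i\operatorname{tr}(\widehat X_i\widehat X_i^\top)^2\le6\mu$. Since $\min(x,1)\ge2x/9-x^2/81$ for $x\ge0$, we get $\mathbb E\psi_1(X)\ge\mathbb E\psi_1(\widehat X)\ge\mu/9$. □

**Proof of Theorem 5.1(a).** Let $Z=\sum_i\xi_iW_i$, with independent standard exponential $\xi_i$. The vector $\xi/\sum_i\xi_i$ is uniform on the simplex and independent of $\sum_i\xi_i$. The first two blocks of (5) form a linear scheme with error matrix $\operatorname{res}_{U,V}(W(\lambda))$.

Fix $\omega>0$ with $\mathbb E\operatorname{tail}_R(Z)^2\le\omega^2$. By homogeneity, it suffices to find $(U,V)$ of the stated size with $\mathbb E\|\operatorname{res}_{U,V}(Z)\|^2\le e^{O(1/\varepsilon)}\omega^2$. The case $\mathrm{OPT}_R=0$ then follows by letting $\omega\to0$ and using compactness.

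*Step 1: two curves with the law of $Z$.* Let $x_i,a_i,b_i$ be independent $N(0,\frac12)$ variables, independent of $\xi$. Define

$$Z_a(h)=\sum_i\Big[(\sqrt{\xi_i}\cos h+x_i\sin h)^2+a_i^2\sin^2h\Big]W_i,$$

and define $Z_b(h)$ with $b_i$ in place of $a_i$. Each bracket is the squared modulus of $\sqrt{\xi_i}\cos h+(x_i+\mathrm ia_i)\sin h$. Multiplying this number by an independent uniform phase makes it a standard complex Gaussian. Hence $Z_a(h)$ and $Z_b(h)$ each have the law of $Z$. Also,

$$Z_a(0)=Z_b(0)=Z,\qquad Z_b(h)-Z_a(h)=D\sin^2h,\qquad D=\sum_i(b_i^2-a_i^2)W_i.$$

The coefficients of $D$ are independent of $\xi$. Each is a product of two independent standard normals, so they satisfy Lemma A.4. Taking $h=\pi/2$ gives $\mathbb E\operatorname{tail}_{2R}(D)^2\le4\omega^2$.

Put $\kappa=\varepsilon/2000$ and $\tau^2=\omega^2/(\kappa R)$. Let $U_0,V_0$ be the left and right singular spaces of $Z$ for singular values above $\tau$, and let $k$ be their common dimension. Then $\mathbb Ek\le R+\omega^2/\tau^2=(1+\kappa)R$. Set $Y=\operatorname{res}_{U_0,V_0}(D)$.

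*Step 2: $Y$ has few large singular values.* Write $f_\tau(X)=\sum_a\log_+(\sigma_a(X)/\tau)$, and let

$$J(h)=\begin{bmatrix}Z_a(h)&D\\0&Z_b(h)\end{bmatrix}.$$

Let $U_1,V_1$ be the singular spaces of $Y$ for its $j$ singular values above $256\tau$. Restrict the two row blocks of $J(h)$ to $U_0\oplus U_1$ and $U_0$. Restrict its two column blocks to $V_0$ and $V_0\oplus V_1$. This gives a square matrix of order $n=2k+j$. Let $g(h)$ be its determinant divided by $\tau^n$.

At $h=0$, in singular bases, this matrix is

$$\begin{bmatrix}\Sigma_Z&*&*\\0&*&\Sigma_Y\\0&\Sigma_Z&0\end{bmatrix},$$

where $\Sigma_Z,\Sigma_Y$ hold the retained singular values. Therefore

$$\log|g(0)|=2f_\tau(Z)+f_{256\tau}(Y)+j\log256. \tag{8}$$

For $\sin h\ne0$, we have $J(h)=\Gamma\operatorname{diag}(Z_a(h),Z_b(h))\Gamma^{-1}$, where

$$\Gamma=\begin{bmatrix}I&I/\sin^2h\\0&I\end{bmatrix}.$$

Both $\Gamma$ and $\Gamma^{-1}$ have operator norm at most $2/\sin^2h$. A minor of order $n$ is bounded by the product of the largest $n$ singular values, so

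$$\log|g(h)|\le n\log(4/\sin^4h)+f_\tau(Z_a(h))+f_\tau(Z_b(h)). \tag{9}$$

With $z=e^{2\mathrm ih}$, the function $z^ng(h)$ is a polynomial in $z$ of degree at most $2n$. Jensen's formula and the bound $|1-\zeta|\le2\max(1,|\zeta|)$ for its roots give

$$\log|g(0)|\le2n\log2+\frac1\pi\int_0^\pi\log|g(h)|\,dh.$$

The mean of $\log|\sin h|$ is $-\log2$. Combining this with (8) and (9) gives

$$f_{256\tau}(Y)+2f_\tau(Z)\le2k\log256+\frac1\pi\int_0^\pi\big[f_\tau(Z_a(h))+f_\tau(Z_b(h))\big]dh.$$

The $f_\tau$ terms are integrable, and they cancel in expectation by Step 1. Hence $\mathbb Ef_{256\tau}(Y)\le23R$.

*Step 3: removing the remainder.* Put $u=256e^{1/\kappa}\tau$ and $t^2=u^2/\kappa$. By Step 2, the expected number of singular values of $Y$ above $u$ is at most $23\kappa R$. Also,

$$\mathbb E\psi_u(Y)\le\mathbb E\psi_u(D)\le2Ru^2+4\omega^2\le3Ru^2.$$

Together these give $\mathbb E\psi_t(Y)\le26\kappa Rt^2$.

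Choose a value of $\xi$ for which $2k+72t^{-2}\mathbb E[\psi_t(Y)\mid\xi]$ is at most its mean. Apply Lemma A.4 to $Y$ conditionally on this value, and add the resulting subspaces to $U_0,V_0$. We obtain a fixed pair $(U,V)$ with

$$\dim U+\dim V+t^{-2}\sum_i\|\operatorname{res}_{U,V}(W_i)\|^2\le(2+1874\kappa)R\le(2+\varepsilon)R.$$

In particular, $v^2:=\sum_i\|\operatorname{res}(W_i)\|^2\le3Rt^2=e^{O(1/\varepsilon)}\omega^2$. Moreover,

$$\mathbb E\|\operatorname{res}(Z)\|^2=\|\operatorname{res}(\mathbb EZ)\|^2+v^2.$$

This proves the centered case. In general,

$$\operatorname{tail}_R(\operatorname{res}(\mathbb EZ))\le\mathbb E\operatorname{tail}_R(Z)+\mathbb E\|\operatorname{res}(Z-\mathbb EZ)\|\le\omega+v.$$

Adding the top $R$ left singular vectors of $\operatorname{res}(\mathbb EZ)$ to $U$ proves the bound at width $(3+\varepsilon)R$.

*Step 4: restoring the endpoints.* Append the last block of (5), multiplying both factors of the residual $E_i$ by one random sign, independently over $i$. The cross term between $i$ and $j$ has squared norm at most $\|E_i\|\|E_j\|$. Averaged over the signs, the squared norm of the new contribution to $M(\lambda)$ is therefore at most

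$$3\Big(\sum_i\lambda_i^2\|E_i\|\Big)^2\le3\sum_i\lambda_i^2\|E_i\|^2.$$

We have $\mathbb E\lambda_i^2=2/(N(N+1))$, while the previous squared error is

$$\frac{\|\sum_iE_i\|^2+\sum_i\|E_i\|^2}{N(N+1)}.$$

So some choice of signs increases the error by a factor of at most $1+\sqrt6<4$. □

**Proof of Theorem 5.1(b).** Consider triples $y=(Y_0,Y_1,Y_2)$ of sizes $R\times R$, $R\times2R$ and $2R\times R$. Let $y_1,\dots,y_N$ be the vertices of a full-dimensional simplex centered at zero in this space. For $0<\gamma\le1$, take $W_i=X_\gamma(y_i)$, where

$$X_\gamma(y)=\begin{bmatrix}Y_0&\gamma Y_1\\\gamma Y_2&0\end{bmatrix}.$$

Uniformly on the simplex, $\operatorname{tail}_R(X_\gamma(y))=O(\gamma)$. When $Y_0$ is invertible, this tail is at most $\gamma^2\|Y_2Y_0^{-1}Y_1\|$. Dominated convergence gives $\mathrm{OPT}_R=o(\gamma)$.

If (b) failed, there would be schemes of width less than $2R$ with error $o(\gamma)$ as $\gamma\to0$. Write their averaged factors, which are affine in $y$, as

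$$B=\begin{bmatrix}B'\\\gamma B''\end{bmatrix},\qquad A=[\,A'\mid\gamma A''\,].$$

The quadratic maps $F_\gamma(y)=(B'A',B'A'',B''A')$ converge to the identity in $L^2$ of the simplex, and hence coefficientwise. By the implicit function theorem, for small $\gamma$ there is a point at which $F_\gamma=0$ and the derivative of $F_\gamma$ is invertible.

At this point $B'A'=0$, so $\operatorname{rank}B'+\operatorname{rank}A'<2R$. Suppose $\operatorname{rank}B'<R$, and choose $u\ne0$ with $u^\top B'=0$. The matrix $A''$ has $2R$ columns and fewer rows, so $A''v=0$ for some $v\ne0$. The derivative of $u^\top B'A''v$ then vanishes, which contradicts invertibility. If $\operatorname{rank}A'<R$, the same argument applies to $B''A'$. □
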